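# On the measure of the set covered by the dual dynamic programming in the calculus of variations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dual dynamic programming proves optimality relative to the set $T$ of points $(t,-V_p(t,p))$. We ask how small this set can be when the dual function $V$ is of class $C^1$. If the Lagrangian is differentiable in the velocity, then $T$ has positive Lebesgue measure. For the dual Hamilton-Jacobi equation on a sufficiently short cylinder, under convexity and Lipschitz bounds on the Hamiltonian, we obtain an explicit lower bound independent of $V$. In particular, a Kakeya set whose segments are positioned by a continuous gradient has measure at least a dimensional constant. For local solutions of the dual Hamilton-Jacobi inequality along a regular extremal in dimension $n\ge2$, one coefficient of the Riccati inequality decides, apart from a borderline case, whether such a bound exists.

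**Keywords:** calculus of variations, dual Hamilton-Jacobi inequality, relative minimum, Kakeya set

## 1. The set covered by the dual method

Fix an interval $[a,b]$ and a Lagrangian $L:[a,b]\times R^n\times R^n\to R$. We are concerned with minimizing
$$J(x):=\int_a^b L(t,x(t),\dot x(t))\,dt$$
over absolutely continuous arcs with prescribed ends. The Hamiltonian is $H(t,x,p):=\sup_{\dot x}\{\langle p,\dot x\rangle-L(t,x,\dot x)\}$.

The dual method of Nowakowski (1992) uses a function $V(t,p)$ of time and momentum. In the form given by Młynarska (1997), $V$ is of class $C^1$ on a set $P\subset[a,b]\times R^n$ and solves
$$V_t(t,p)+H(t,-V_p(t,p),p)=0. \tag{1}$$
The competing arcs have their graphs in
$$T:=\{(t,-V_p(t,p)):(t,p)\in P\}. \tag{2}$$

Following the primal approach of Clarke, Zeidan (1986), Młynarska also replaces (1) by an inequality. Let $\bar x(t)=-V_p(t,\bar p(t))$ be the arc under examination, with $\bar p$ absolutely continuous. The *dual Hamilton-Jacobi inequality* requires that, for almost all $t$, all $p$ with $(t,p)\in P$ and all $\dot x$,
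$$V_t(t,p)+\langle p,\dot x\rangle-L(t,-V_p(t,p),\dot x)\le V_t(t,\bar p)+\langle\bar p,\dot{\bar x}\rangle-L(t,\bar x,\dot{\bar x}). \tag{3}$$
Along an arc $x(t)=-V_p(t,p(t))$ with $p$ absolutely continuous, $V_t+\langle p,\dot x\rangle$ is the derivative of $V+\langle p,x\rangle$. Hence (3) gives $J(x)\ge J(\bar x)$ whenever $V+\langle p,x\rangle$ has the same end values for both arcs. Młynarska secures this by assuming that, for some function $W$,
$$V(t,p)-\langle V_p(t,p),p\rangle=W(t,-V_p(t,p)). \tag{4}$$

She notes as an advantage of the method that $T$ is not required to have interior points. But a minimum relative to a very thin set says little. This raises the question: *how thin can $T$ actually be?* For $L=|\dot x|$, the function $V=0$ solves (1) for $|p|<1$, and $T$ is a segment. We shall prove the following.

- A kink of $L$ is needed for such an example. If $L$ is differentiable in $\dot x$ and (3) holds on a neighbourhood of the graph of $\bar p$, then $T$ has positive measure (Theorem 3.1).
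- For equation (1) on a short cylinder, under bounds (14) on $H$, the measure of $T$ has a positive lower bound independent of $V$ (Theorem 3.2).
- For local solutions of (3) along a regular extremal, such a bound holds if $H_{xx}$ is positive definite at one instant. It fails for $n\ge2$ if $H_{xx}$ has a negative eigenvalue at every instant (Theorem 3.3).

The lower bounds do not use (4). The functions which show the failure in the last statement do not satisfy (4), although they still yield a relative minimum.

## 2. Families of arcs and sets of small measure

We write $D_R$ for the closed ball of radius $R$ about $0\in R^n$, and $|Z|$ for the Lebesgue measure of a set $Z$.

The difficulty is already visible for $L=|\dot x|^2/2$. For every $u\in C^1(D_R)$, the function $V=-u(p)-t|p|^2/2$ solves (1), and
$$T=\{(t,\nabla u(p)+tp):0\le t\le\tau,\ p\in D_R\}. \tag{5}$$
This is a Kakeya set: it contains a segment of every slope $p\in D_R$.

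Segments placed without restriction can be packed into a null set (Besicovitch, 1928). Järvenpää, Järvenpää, Keleti, Máthé (2011) placed unit segments, continuously in their direction, in sets of arbitrarily small measure. In their setting the segments may also slide along their lines. The closest positive result known to us is that of Fu, Gan (2020). They prove that (5) has positive measure when $\nabla u$ is replaced by a continuous map whose boundary values satisfy a suitable Hölder or Sobolev condition. Thin gradient ranges of $C^1$ functions of two variables were described by Korobkov (2007).

For smooth $u$, the mere inequality $|T|>0$ is easy, because $\det(\nabla^2u+tI)$ is a monic polynomial in $t$. This gives no uniform bound, since the area formula counts points with multiplicity. Moreover, $\nabla u$ may take arbitrary constant values on finitely many disjoint closed cubes, so the segments can be made to overlap heavily.

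Our argument has two ingredients. The first is a family of arcs which spend little time in a given small set. It is obtained by averaging over translates of a lattice, as in Federer, Fleming (1960) and Guth (2007).

**PROPOSITION 2.1** *Let $Z\subset[0,\tau]\times R^n$ be compact, $\delta>0$ and $m>|Z|/\delta^n$. There is a smooth map $X:[0,\tau]\times R^n\to R^n$ such that, for every $y$,*
$$|X(t,y)-y|\le2\sqrt n\,\delta,\qquad \int_0^\tau|X_t(t,y)|\,dt\le n\delta,\qquad |\{t:(t,X(t,y))\in Z\}|\le m.$$

**Proof.** The function
$$\ell(\xi):=\sum_{k\in\mathbb Z^n}|\{t:(t,\xi+\delta k)\in Z\}|$$
has integral $|Z|$ over $[0,\delta)^n$. Fix $\xi$ with $\ell(\xi)\le|Z|/\delta^n$, and $\vartheta\in(0,1)$ with $\ell(\xi)+n\vartheta\tau\le m$. Let $\sigma$ be a smooth nondecreasing function which vanishes on $[0,1-\vartheta]$ and satisfies $\sigma(s+1)=\sigma(s)+1$. Put
$$X_i(t,y):=\xi_i+\delta\,\sigma\Big(\frac{y_i-\xi_i}{\delta}+\frac t\tau\Big).$$

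The first assertion follows from $|\sigma(s)-s|\le1$. As $t$ runs over $[0,\tau]$, the argument of $\sigma$ runs over an interval of length one. So $X_i$ has variation $\delta$ and belongs to $\xi_i+\delta\mathbb Z$ outside a set of times of measure at most $\vartheta\tau$. This gives the other two assertions. ∎

The second ingredient is an ascent of the function $U(t,p)-\langle x,p\rangle$, where $U=-V$. Topological arguments with such functions belong to the theory of generating functions (see Viterbo, 1992). The terms containing $F$ below play the role that they have in the uniqueness argument of Haar (1928).

For $U\in C^1([0,\tau]\times D_R)$ and $d\ge0$, put
$$T_d(U):=\{(t,U_p(t,p)+z):0\le t\le\tau,\ p\in D_R,\ z\in D_d\}.$$
These sets are compact, so $|T_d(U)|\to|T_0(U)|$ as $d\to0$. For absolutely continuous $x(t)$ and $p(t)$ we have, almost everywhere,
$$\frac d{dt}\big[U(t,p)-\langle x,p\rangle\big]=U_t(t,p)+\langle U_p(t,p)-x,\dot p\rangle-\langle\dot x,p\rangle. \tag{6}$$

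**PROPOSITION 2.2** *Let $U$ be as above and let $x:[0,\tau]\times D_r\to R^n$ be continuous. Let $F\ge0$, $0<R_0<R-F\tau$ and $d,\eta,N>0$.*

*(i) There is a continuous map $q:[0,\tau]\times D_r\to D_{F\tau}$, of class $C^1$ in $t$, such that $q(\tau,y)=0$ and*
$$\langle U_p(t,q)-x,\dot q\rangle\le-F|U_p(t,q)-x|+\eta. \tag{7}$$

*(ii) For every continuous $\pi:D_r\to D_{R_0}$ there is a continuous map $p:[0,\tau]\times D_r\to D_R$, of class $C^1$ in $t$, such that $p(0,y)=\pi(y)$ and*
$$\langle U_p(t,p)-x,\dot p\rangle\ge F|U_p(t,p)-x|-\eta, \tag{8}$$
$$\langle U_p(t,p)-x,\dot p\rangle\ge N\quad\text{whenever } |p|\le R_0\text{ and }(t,x)\notin T_d(U). \tag{9}$$

*Here $x,p,q$ are evaluated at $(t,y)$.*

**Proof.** Put $\lambda:=2(N+\eta)/d^2$ and choose $\zeta\in(0,d/2]$ with $3F\zeta+\lambda\zeta^2/4\le\eta$. Let $z(t,y,p):=U_p(t,p)-x(t,y)$. Take a polynomial map $w$ with $|w-z|\le\zeta$ on $[0,\tau]\times D_r\times D_R$, and put $\omega:=w/\sqrt{|w|^2+\zeta^2}$. Then $|\omega|\le1$ and
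$$\langle z,\omega\rangle\ge\langle w,\omega\rangle-\zeta\ge|w|-2\zeta\ge|z|-3\zeta,\qquad \langle z,w\rangle\ge|z|^2-\zeta|z|\ge-\zeta^2/4.$$
If $(t,x)\notin T_d(U)$, then $|z|>d$, and so $\langle z,w\rangle\ge d^2/2$.

Choose $R_1\in(R_0,R-F\tau)$ and a smooth $\chi:R^n\to[0,1]$ equal to $1$ on $D_{R_0}$ and to $0$ outside $D_{R_1}$. Solve
$$\dot q=-F\omega(t,y,q),\qquad q(\tau)=0,$$
$$\dot p=F\omega(t,y,p)+\lambda\chi(p)w(t,y,p),\qquad p(0)=\pi(y).$$
The speed of $q$ is at most $F$, and so is the speed of $p$ outside $D_{R_1}$. Hence the solutions exist on $[0,\tau]$, with $|q|\le F\tau$ and $|p|\le R_1+F\tau<R$. They depend continuously on $y$ because the right-hand sides are smooth. The preceding estimates give (7)–(9). ∎

## 3. The main results

We begin with a local statement. It needs inequality (3) at a single instant only.

**THEOREM 3.1** *Let $V$ be of class $C^1$ on a relatively open set $P\subset[a,b]\times R^n$. Let $(t_0,p_0)\in P$, $x_0:=-V_p(t_0,p_0)$ and $v\in R^n$. Assume that $L(t_0,x_0,\cdot)$ is differentiable at $v$ and that*
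$$V_t(t_0,p)+\langle p,\dot x\rangle-L(t_0,-V_p(t_0,p),\dot x)\le V_t(t_0,p_0)+\langle p_0,v\rangle-L(t_0,x_0,v) \tag{10}$$
*for all $p$ near $p_0$ and all $\dot x$. Then every neighbourhood of $(t_0,x_0)$ meets $T$ in a set of positive measure.*

*If, in addition, $V_p$ is Lipschitz near $(t_0,p_0)$, then every such neighbourhood contains interior points of $T$.*

**Proof.** Taking $p=p_0$ in (10), we find that $L_{\dot x}(t_0,x_0,v)=p_0$. Let $p\ne p_0$ be close to $p_0$ and satisfy $-V_p(t_0,p)=x_0$. For $\dot x=v+s(p-p_0)$, inequality (10) gives
$$V_t(t_0,p_0)-V_t(t_0,p)-\langle v,p-p_0\rangle\ge s|p-p_0|^2+o(s)\qquad(s\to0).$$
Hence the left-hand side is positive. Define
$$U(t,p):=V(t_0+t,p_0)-V(t_0+t,p_0+p)-\langle x_0+tv,p\rangle.$$
If $t_0=b$, replace $U(t,p)$ by $-U(-t,p)$. These changes transform the covered set by a measure-preserving affine map. For small $R>0$ and small $t\ge0$, we have $U(t,0)=0$, $U_p(0,0)=0$ and
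$$U_t(0,p)>0\quad\text{if } 0<|p|\le R\text{ and }U_p(0,p)=0. \tag{11}$$
It suffices to prove $|T_0(U)|>0$ for arbitrarily small $R$ and $\tau$.

Let $S:=\{p:R/2\le|p|\le R\}$. The relatively open sets $\{p\in S:U_t(0,p)+F|U_p(0,p)|>0\}$ increase with $F$ and, by (11), cover $S$. By compactness, there are $F,\kappa>0$ with $U_t+F|U_p|\ge3\kappa$ on $\{0\}\times S$. Choose successively:

- $r>0$ with $2Fr\le\kappa$;
- $\tau>0$ with $F\tau<R/2$, such that $U_t+F|U_p|\ge2\kappa$ on $[0,\tau]\times S$ and $|U_p(t,0)|<r/4$ on $[0,\tau]$;
- $\rho\in(0,R)$ with $r\rho\le\kappa\tau$, such that $|U_p|\le r/4$ on $[0,\tau]\times D_\rho$.

Let $M$ be the maximum of $|U_t|$ on $[0,\tau]\times D_R$.

Suppose that $|T_0(U)|=0$. Take $\delta,\eta,m>0$ so small that $2\sqrt n\,\delta\le r/4$ and
$$\eta\tau+(M+\kappa)m+nR\delta<r\rho/2.$$
Then take $d>0$ with $|T_d(U)|<m\delta^n$. Let $x=X$ be given by Proposition 2.1 for $Z=T_d(U)$. Let $p$ be given by Proposition 2.2(ii) for $R_0=R/2$, $N=M+\kappa$ and $\pi=0$.

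For $y\in D_r$ we have $|x|\le2r$. Consider the sum of the first two terms on the right of (6). By (8), it is always at least $-M-\eta$, and it is at least $\kappa-\eta$ when $p\in S$. By (9), it is at least $\kappa$ when $p\notin S$ and $(t,x)\notin T_d(U)$. Integration gives
$$U(t,p)-\langle x,p\rangle>\kappa t-r\rho/2\qquad(0\le t\le\tau,\ y\in D_r). \tag{12}$$

Now consider the homotopy $G_t(y):=\rho y/r-p(t,y)$ on $D_r$. At a zero of $G_t$ we have $|p|\le\rho$, hence $U(t,p)\le r\rho/4$. Since $|x-y|\le r/4$, it follows that there
$$U(t,p)-\langle x,p\rangle\le r\rho/2-\rho|y|^2/r. \tag{13}$$
By (12) and (13), no $G_t$ vanishes on the sphere $|y|=r$. As $\kappa\tau\ge r\rho$, the same inequalities show that $G_\tau$ has no zero at all. But $G_0(y)=\rho y/r$ has degree one. This contradiction proves the first assertion.

If $V_p$ is Lipschitz, apply the area formula to $(t,p)\mapsto(t,U_p(t,p))$. Its image has positive measure, so it has an invertible derivative at some interior point. By Brouwer's theorem, a continuous map covers a neighbourhood of its value at such a point. ∎

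We turn to the uniform bound. Let $P=[a,a+\tau]\times(p_0+D_R)$. Assume that $H,H_p,H_{pp}$ exist and are continuous for $(t,p)\in P$ and $x\in R^n$, and that there
$$\begin{gathered}|H(t,x,p)-H(t,x',p)|\le F|x-x'|,\\ |H_p(t,x,p_0)-H_p(t,x',p_0)|\le K|x-x'|,\qquad \beta I\le H_{pp}\le\gamma I,\end{gathered} \tag{14}$$
with constants $F,K\ge0$ and $\gamma\ge\beta>0$.

**THEOREM 3.2** *Assume (14), and let $\tau$ be so small that $F\tau<R$ and*
$$\theta:=1-\frac{\gamma F^2\tau^2}{\beta(R-F\tau)^2}>0.$$
*Then, for every solution $V\in C^1(P)$ of (1),*
$$|T|\ge\left(\frac{\beta(R-F\tau)^2}{2(R+F\tau)e^{2K\tau}}\right)^{n}\left(\frac{\theta\tau}{n+1}\right)^{n+1}. \tag{15}$$
*The same is true if $V\in C^1(P)$ satisfies only $V_t+H(t,-V_p,p)\le0$, with equality for $|p-p_0|\le F\tau$.*

**Proof.** We may take $a=0$ and $p_0=0$. Put $U=-V$. Since $\theta>0$ and $\gamma\ge\beta$, we can choose $R_0$ with $F\tau<R_0<R-F\tau$. Fix $\delta,d,\eta>0$ and
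$$m>e^{nK\tau}|T_d(U)|/\delta^n,\qquad r:=\max_P|U_p|+2\sqrt n\,\delta.$$

Let $\varphi_t$ be the flow of $\dot x=H_p(t,x,0)$, normalized by $\varphi_\tau=\mathrm{id}$. Both $\varphi_t$ and its inverse have Lipschitz constant at most $e^{K\tau}$. Hence the compact set
$$Z:=\{(t,\varphi_t^{-1}(x)):(t,x)\in T_d(U)\}$$
has measure less than $m\delta^n$. Take $X$ from Proposition 2.1 and put $x(t,y):=\varphi_t(X(t,y))$ for $y\in D_r$. Each of these arcs is Lipschitz, spends time at most $m$ in $T_d(U)$, and satisfies
$$\dot x=H_p(t,x,0)+j(t),\qquad\int_0^\tau|j(t)|\,dt\le e^{K\tau}n\delta. \tag{16}$$

We first go backward from $(\tau,0)$. Take $q$ from Proposition 2.2(i) and put $\Psi:=U(t,q)-\langle x,q\rangle$. The equality $U_t=H(t,U_p,q)$ holds along $q$. So (6), (7), (14) and (16) give
$$\dot\Psi\le H(t,x,q)-\langle\dot x,q\rangle+\eta\le H(t,x,0)+\tfrac\gamma2F^2\tau^2+F\tau|j|+\eta. \tag{17}$$

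We then return forward. Take $p$ from Proposition 2.2(ii) with $\pi(y)=q(0,y)$, and put $\Phi:=U(t,p)-\langle x,p\rangle$. Using $U_t\ge H(t,U_p,p)$ and (8), we get
$$\dot\Phi\ge H(t,x,p)-\langle\dot x,p\rangle-\eta\ge H(t,x,0)+\tfrac\beta2|p|^2-R|j|-\eta. \tag{18}$$

The points $x(t,y)$ lie in a compact set independent of $N$. We may therefore choose $N$ to exceed
$$H(t,x(t,y),0)+\langle H_p(t,x(t,y),0),p\rangle-U_t(t,p)+\tfrac\beta2R_0^2$$
for all $(t,y,p)\in[0,\tau]\times D_r\times D_R$. Then, whenever $(t,x)\notin T_d(U)$, the final bound in (18) holds with $R_0^2$ in place of $|p|^2$. For $|p|>R_0$ this is immediate, and for $|p|\le R_0$ it follows from (6) and (9).

We have $\Phi(0)=\Psi(0)$ and $\Psi(\tau)=U(\tau,0)$. When we integrate $\dot\Phi-\dot\Psi$, the terms $H(t,x,0)$ cancel. Thus, for every $y\in D_r$ and $p=p(\tau,y)$,
$$U(\tau,p)-U(\tau,0)-\langle X(\tau,y),p\rangle\ge\Delta, \tag{19}$$
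where
$$\Delta:=\tfrac\beta2R_0^2(\tau-m)-\tfrac\gamma2F^2\tau^3-(R+F\tau)e^{K\tau}n\delta-2\eta\tau.$$

Suppose that $\Delta>0$. Then (19) shows that $p(\tau,y)\ne0$ on $D_r$. By Brouwer's theorem, there is $y$ with $y=r\,p(\tau,y)/|p(\tau,y)|$. For this $y$, the left-hand side of (19) is at most
$$\big(\max_P|U_p|-r+2\sqrt n\,\delta\big)|p|=0,$$
a contradiction. Hence $\Delta\le0$.

Let $\eta\to0$, $R_0\to R-F\tau$, $m\to e^{nK\tau}|T_d(U)|/\delta^n$, and then $d\to0$. We obtain
$$e^{nK\tau}|T|\ge\delta^n\Big(\theta\tau-\frac{n\delta}{k}\Big),\qquad k:=\frac{\beta(R-F\tau)^2}{2(R+F\tau)e^{K\tau}}.$$
The choice $\delta=k\theta\tau/(n+1)$ gives (15). ∎

Suppose that $H$ is of class $C^2$ with $H_{pp}>0$, and that only solutions with $|V_p|\le\Lambda$ are admitted. Then (14) can always be arranged: replace the argument $x$ of $H$ by its nearest point in $D_\Lambda$.

For $H=|p|^2/2$ we have $F=K=0$ and $\theta=1$, so there is no restriction on $\tau$.

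**COROLLARY 3.1** *For all $n\ge1$, $R,\tau>0$ and every $u\in C^1(D_R)$, the Kakeya set (5) satisfies*
$$|T|\ge\frac{R^n\tau^{n+1}}{2^n(n+1)^{n+1}}.$$

The cone obtained for $u=0$ shows that the powers of $R$ and $\tau$ are exact. We do not claim that the constant is best possible.

One might expect the bound to come from a ball of fixed size contained in $T$. For $n\ge3$ there need be no such ball.

**PROPOSITION 3.1** *Let $n\ge3$ and $R=\tau=1$. For every $\rho>0$ there is a smooth $u$ for which the set (5) lies in $[0,1]\times D_7$ and contains no ball of radius $\rho$.*

**Proof.** Let $M:=\mathrm{diag}(1,-2,\dots,-2)$. Choose a finite $\rho/2$-net $\{(t_i,x_i)\}$ in $[0,1]\times D_7$. The matrices $M_i:=M+t_iI$ are indefinite, invertible and of norm at most $2$. Put $p_i:=M_i^{-1}x_i$ and choose unit vectors $e_i$ with $\langle e_i,M_ie_i\rangle=0$.

Since $n\ge3$, after moving the $x_i$ by less than $\rho/4$ we have, for $i\ne j$,
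$$p_i-p_j\notin\mathrm{span}(e_i,e_j),\qquad M_j(p_i-p_j)\notin\mathrm{span}(e_i,Me_i). \tag{20}$$
Change the signs of the $e_i$ so that $\langle p_i,e_i\rangle\le0$.

By (20), the tubes of a small radius $s$ about the lines $p_i+\mathrm{span}(e_i)$ are disjoint. Let $\chi_i$ be a smooth function with values in $[0,1]$, supported in the $i$-th tube, constant in the direction $e_i$ and equal to $1$ on the axis. Put
$$u(p):=\tfrac12\langle p,Mp\rangle+2\eta\sum_i\chi_i(p)\sin\frac{\langle M_ie_i,p-p_i\rangle}{\eta}.$$
For small $\eta>0$ we have $|\nabla u(p)+tp|\le2+4+1$ on $[0,1]\times D_1$. It remains to show that $T$ omits every $(t_j,x_j)$, that is, that $g_j(p):=\nabla u(p)+t_jp-x_j$ has no zero in $D_1$.

Outside the tubes, $g_j=M_j(p-p_j)\ne0$.

In the $i$-th tube, $i\ne j$, the vector $g_j-M_j(p_i-p_j)$ lies within $2s+2\eta\max|\nabla\chi_i|$ of $\mathrm{span}(e_i,Me_i)$. By (20), $g_j\ne0$ there if first $s$ and then $\eta$ are small.

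In the $j$-th tube, $\langle g_j,e_j\rangle=\langle M_je_j,p-p_j\rangle$. At a zero of $g_j$ the argument of the sine therefore vanishes, and $M_j(p-p_j+2\chi_j(p)e_j)=0$. So $p$ lies on the axis and $p=p_j-2e_j$, whence $|p|\ge2$. ∎

Finally, we consider inequality (3) in the setting of the main theorem of Młynarska (1997). Let $L$ be of class $C^2$. We call a $C^1$ arc $\bar x$ a *regular extremal* if it satisfies the Euler equation, if $L_{\dot x\dot x}>0$ along it, and if
$$L(t,x,w)\ge L(t,x,\dot x)+\langle L_{\dot x}(t,x,\dot x),w-\dot x\rangle$$
for all $w$ and all $(t,x,\dot x)$ in a neighbourhood of the graph of $(\bar x,\dot{\bar x})$. With the derivatives taken along $\bar x$, put $\bar p:=L_{\dot x}$ and
$$A:=-L_{\dot x\dot x}^{-1}L_{\dot xx},\qquad B:=L_{\dot x\dot x}^{-1},\qquad C:=L_{xx}-L_{x\dot x}L_{\dot x\dot x}^{-1}L_{\dot xx}.$$
These matrices are the coefficients of her Riccati inequality.

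Let $P_\epsilon:=\{(t,p):a\le t\le b,\ |p-\bar p(t)|<\epsilon\}$. This tube is contained in her set $N(\bar p;\epsilon)$, and equals it when $\bar p$ is constant. Denote by $\mu(\Lambda,\epsilon)$ the infimum of $|T|$ over all $V\in C^1(P_\epsilon)$ which satisfy (3) and
$$-V_p(t,\bar p(t))=\bar x(t),\qquad|V_p(t,p)+\bar x(t)|\le\Lambda.$$
Condition (4) is not imposed, and $\inf\emptyset=+\infty$.

**THEOREM 3.3** *Let $L$ be of class $C^2$ and let $\bar x$ be a regular extremal. Let $c^*$ be the minimum over $[a,b]$ of the largest eigenvalue of $C(t)$.*

*(i) If $c^*<0$, there are $\Lambda,c>0$ such that $\mu(\Lambda,\epsilon)\ge c\,\epsilon^n$ for all sufficiently small $\epsilon$.*

*(ii) If $c^*>0$ and $n\ge2$, then, for every $\Lambda>0$, we have $\mu(\Lambda,\epsilon)=0$ for all sufficiently small $\epsilon$. The infimum is not attained.*

**Proof.** Near the graph of $(\bar x,\bar p)$, the equation $p=L_{\dot x}(t,x,z)$ has a $C^1$ solution $z(t,x,p)$ close to $\dot{\bar x}$. By regularity, the supremum defining $H$ is attained at $z$. Thus $H_p=z$ and $H_x=-L_x(t,x,z)$ are of class $C^1$. Along the extremal,
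$$H_p=\dot{\bar x},\quad H_x=-\dot{\bar p},\quad H_{pp}=B,\quad H_{px}=A,\quad H_{xx}=-C.$$

Put $U(t,q):=V(t,\bar p)-V(t,\bar p+q)-\langle\bar x,q\rangle$. Then $U_q=-V_p-\bar x$, and (3) together with $-V_p(t,\bar p)=\bar x$ becomes
$$U_t\ge h(t,U_q,q),\qquad U(t,0)=0,\qquad U_q(t,0)=0. \tag{21}$$
Here, uniformly in $t$,
$$\begin{aligned}h(t,\xi,q)&:=H(t,\bar x+\xi,\bar p+q)-H(t,\bar x,\bar p)+\langle\dot{\bar p},\xi\rangle-\langle\dot{\bar x},q\rangle\\&=\tfrac12\langle q,Bq\rangle+\langle q,A\xi\rangle-\tfrac12\langle\xi,C\xi\rangle+o(|\xi|^2+|q|^2).\end{aligned} \tag{22}$$
Conversely, every $C^1$ solution of (21) arises in this way from $V=-U(t,p-\bar p)-\langle\bar x,p-\bar p\rangle$. The sections of the covered set are only translated, so its measure is unchanged.

(i) Choose an interval $\Gamma\subset[a,b]$ of length $\tau>0$ and a number $\nu>0$ such that $B\ge4\nu I$ and $-C\ge4\nu I$ on $\Gamma$. Shortening $\Gamma$, take a matrix solution of $\dot Y=-A^TY$ with $\|Y\|,\|Y^{-1}\|\le2$. For small $\Lambda$ and $\epsilon$, (21) and (22) give
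$$U_t\ge\langle q,AU_q\rangle+\nu|q|^2\qquad(t\in\Gamma).$$

The function $G(t,w):=U(t,Y(t)w)$ on $\Gamma\times D_{\epsilon/3}$ therefore satisfies $G_t\ge\nu|w|^2/4$, with equality at $w=0$. Apply the last assertion of Theorem 3.2 to $-G$, with $F=K=0$ and $\beta=\gamma=\nu/2$. Since $G_w=Y^TU_q$ and $|\det Y|\le2^n$, we get
$$2^n|T|\ge\Big(\frac{\nu\epsilon}{12}\Big)^n\Big(\frac\tau{n+1}\Big)^{n+1}.$$

(ii) We first find a smooth unit vector $e(t)$ with $\langle e,Ce\rangle>0$ on $[a,b]$. By compactness, there are a partition $(t_i)$ and constant vectors $e_i$ with this property on $[t_{i-1},t_i]$. Changing their signs successively, we may assume that $\langle e_i,C(t_i)e_{i+1}\rangle\ge0$. All convex combinations of $e_i$ and $e_{i+1}$ then have the property for $t$ near $t_i$. It remains to interpolate and normalize.

Decrease $\Lambda$ if necessary. By (22), there are $\nu>0$, $M\ge\max|\dot e|$ and $\alpha_0\in(0,1)$ such that
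$$h(t,\xi,q)\le-\nu f^2+M(f|q|+|q|^2)$$
whenever $0\le f\le\Lambda/2$, $|\xi-fe(t)|\le\alpha_0f$ and $|q|\le\Lambda$. For $0<\alpha\le\alpha_0$ and $\epsilon\le\Lambda$, put
$$U(t,q):=f(q)\langle e(t),q\rangle,\qquad f(q):=\frac\Lambda2\Big(\frac{|q|}\epsilon\Big)^\alpha.$$
This function is of class $C^1$ and, for $|q|<\epsilon$,
$$|U_q-fe|\le\alpha f,\qquad|U_q|\le\Lambda,\qquad|U_t|\le Mf|q|,\qquad|q|\le2\epsilon f/\Lambda.$$

Hence (21) holds as soon as $4M(\epsilon/\Lambda+\epsilon^2/\Lambda^2)\le\nu$, a condition independent of $\alpha$. Each section of $T$ lies within $\alpha\Lambda/2$ of a segment of length $\Lambda/2$. So $|T|=O(\alpha^{n-1})$, which tends to zero with $\alpha$. By Theorem 3.1, the value zero is not attained. ∎

The order $\epsilon^n$ in (i) is exact whenever Młynarska's Riccati inequality has a solution $Q$. Her quadratic function then gives $|T|=|D_1|\,\epsilon^n\int_a^b|\det Q(t)|\,dt$.

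In (ii), $U_q$ is even in $q$, while $\langle U_q,q\rangle-U=\alpha U$ is odd, so (4) fails. However, $U_q$ vanishes only at $q=0$. The end conditions therefore force $p=\bar p$ at $a$ and $b$, and the argument of Section 1 still gives a minimum relative to the arcs with absolutely continuous $p$.

We have not settled the case $c^*=0$, nor whether $T$ must have interior points in Theorem 3.1 when $V_p$ is merely continuous.
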